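# Representation Dimension and the Price of Amplifying the Debate Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

In the geometric account of debate proposed by Young (2026), models are subspaces of $\mathbb R^d$, and a coalition of debaters is scored by projecting a preference direction onto the sum of its subspaces. The resulting advantage can be small. We determine how far it can be increased by choosing a new representation in which the same coalitions win. The best advantage in a given dimension is a closed-form function of one number, the error ratio. We prove that lowering this ratio from $\varepsilon$ to $\delta$ takes dimension

$$\Theta\big(d^{\lceil \log\delta/\log\varepsilon\rceil}\big)$$

in the worst case. Any fixed improvement, however slight, can therefore force the dimension to be squared, and tensor powers are an optimal amplifier. For $n$ models, removing the error entirely can raise the dimension from $n+1$ to $2^{\Omega(n)}$. As consequences, approximate monotone span programs for partial functions admit no efficient error reduction, and they can be exponentially smaller than exact programs over every field.

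## 1 Introduction

Debate (Irving et al., 2018) aims to let a weak judge benefit from the knowledge of stronger models. Young (2026) quantifies the benefit geometrically. Each model contributes a subspace, debate pools the subspaces, and the advantage is the resulting gain in a linear score. When the private information $\eta$ is small, the advantage is only of order $\eta^2$.

That formula is exact for a given representation. It leaves open whether a small advantage reflects the way knowledge is divided or only the way it is encoded. Suppose that certain coalitions can settle a question, that others cannot, and that the score separates the two kinds narrowly. Can a modestly larger representation separate them widely?

The question has a counterpart in complexity theory. Subspaces whose sums contain a target exactly form a monotone span program (Karchmer and Wigderson, 1993), and strongly exponential lower bounds are known for these (Pitassi and Robere, 2017). Young's score corresponds to the approximate version (Ito and Jeffery, 2019). Jeffery (2022) proved a quasipolynomial lower bound for approximate monotone programs at a fixed error. She also showed that error $\kappa$ can be reduced to $\kappa^r$ by raising the size to the power $O(r)$. Those results do not say whether reducing the error must cost anything.

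We make three contributions. First, we find the worst-case cost of amplification up to a constant factor (Theorem 10). It is a staircase, with a step at each integer power of $d$. Second, we show that the cost continues to grow when the target error tends to zero (Theorem 12), and that it becomes strongly exponential at zero error (Theorem 13). Third, we deduce that Jeffery's error reduction is optimal for monotone programs, up to the constant in its exponent (Corollary 14).

## 2 Geometric Framework

### 2.1 Setup and Notation

A *representation* of $n$ models in dimension $d$ consists of subspaces $V_1,\dots,V_n\subseteq\mathbb R^d$ and a unit preference direction $w$. Following Young (2026), a coalition $S\subseteq[n]$ has pooled subspace $V_S=\sum_{i\in S}V_i$ and score

$$K_S^*=\|\Pi_{V_S}w\|=\cos\theta_S,\qquad \theta_S\in[0,\pi/2].$$

With $\min\emptyset=\infty$, we have

$$\begin{aligned}\tan\theta_S&=\min\{\|u\|:u\perp w,\ w+u\in V_S\},\\ \cot\theta_S&=\min\{\|v\|:v\perp w,\ w-v\perp V_S\}.\end{aligned}\tag{1}$$

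The second identity is the first applied to $V_S^\perp$.

We write $J$ for an all-ones matrix, $\circ$ for the entrywise product, $\|\cdot\|_*$ for the trace norm, and $(a)_k=a(a-1)\cdots(a-k+1)$.

**Definition 1 (Task Advantage).** A *task* is a pair $(\mathcal S,\mathcal T)$ of nonempty families of coalitions, called *decisive* and *inconclusive*. The advantage of a representation on the task is

$$\Delta=\min_{S\in\mathcal S}K_S^*-\max_{T\in\mathcal T}K_T^*.$$

Let $\Delta^*(d)$ be its supremum over representations in dimension $d$.

Young's debate advantage is the case in which $\mathcal S=\{[n]\}$ and $\mathcal T$ consists of the singletons. A general task asks one representation to serve many coalitions.

**Definition 2 (Error Ratio).** Let $\alpha=\max_{S\in\mathcal S}\theta_S$ and $\beta=\min_{T\in\mathcal T}\theta_T$. The *error ratio* of the representation is $\tan\alpha\cot\beta$ if $\alpha<\beta$, and $1$ otherwise. Let $\varepsilon^*(d)$ be its infimum over representations in dimension $d$.

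**Lemma 3.** *For every task, $\Delta^*(d)=\Psi(\varepsilon^*(d))$, where*

$$\Psi(\varepsilon)=\frac{1-\varepsilon^{2/3}}{\sqrt{1+\varepsilon^{2/3}+\varepsilon^{4/3}}}.$$

*Proof.* The *stretch* by $c>0$ fixes $w$ and multiplies $w^\perp$ by $c$. By (1), it multiplies every $\tan\theta_S$ by $c$, so it preserves the error ratio $\varepsilon$.

Suppose $0<\varepsilon<1$. Stretching makes $x=\tan^2\beta$ any positive number, and

$$\Delta=(1+\varepsilon^2x)^{-1/2}-(1+x)^{-1/2}.$$

This expression is positive and tends to zero at both ends. With $a=\varepsilon^{2/3}$, its only critical point is $x=(1+a)/a^2$, where it equals $\Psi(\varepsilon)$.

If $\varepsilon=0$, stretching brings $\Delta$ arbitrarily close to $1$. If $\varepsilon=1$, then $\Delta\le0$, and zero subspaces attain $0$. The claim follows because $\Psi$ is continuous and decreasing. ∎

### 2.2 Amplification by Tensor Powers

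The following is a geometric form of the error reduction of Jeffery (2022, Claim 3.8).

**Proposition 4 (Amplification).** *For every task and every positive integer $r$, $\varepsilon^*(d^r)\le\varepsilon^*(d)^r$.*

*Proof.* Given a representation, set $w'=w^{\otimes r}$ and let $V_i'$ be the orthogonal complement of $(V_i^\perp)^{\otimes r}$. A tensor lies in $(V_i^\perp)^{\otimes r}$ exactly when contracting any slot with any vector of $V_i$ gives zero. Hence $(V_S')^\perp=(V_S^\perp)^{\otimes r}$, and

$$\sin\theta_S'=\sin^r\theta_S.$$

Error ratios $0$ and $1$ are preserved. For a ratio $\varepsilon\in(0,1)$, first stretch by $c\to0$. Both $\alpha$ and $\beta$ tend to zero, so the ratio of the tensor power tends to $\varepsilon^r$. ∎

## 3 Limits of Amplification

### 3.1 The Pigeonhole Task

In our hard task, each model knows one linear equation. The equations of a decisive coalition assert that $p$ pigeons occupy $q<p$ holes without collision.

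Let $\Gamma$ be a bipartite graph on pigeons $[p]$ and holes $[q]$, with no isolated vertices. Each edge $ij$ has two Boolean variables:

- $h_{ij}$, meaning that pigeon $i$ is in a hole numbered at most $j$;
- $g_{ij}$, meaning that hole $j$ contains a pigeon numbered at most $i$.

Let $h_{ij}^-$ be the preceding $h$-variable at pigeon $i$, and $g_{ij}^-$ the preceding $g$-variable at hole $j$. A missing predecessor is read as $0$. Let $h_i$ and $g_j$ be the last variables at $i$ and $j$. The equations, over the integers, are

$$\begin{aligned}h_{ij}-h_{ij}^--g_{ij}+g_{ij}^-&=0&&\text{for each edge }ij,\\ 1-h_i&=0&&\text{for each pigeon }i.\end{aligned}\tag{2}$$

Their left sides sum to $p-\sum_jg_j$, so they have no Boolean solution. Let $N$ be the number of variables. Call $g_1,\dots,g_q$ the *output* variables, and call the other $N'=N-q$ variables *internal*.

**Definition 5 (Pigeonhole Task).** Fix $\lambda\ge2$ and a matrix $B\in\{0,1\}^{\lambda\times\lambda}$. Make $\lambda$ copies $(v,a)$ of every variable $v$. There is one model for each equation of (2) and each choice of one copy of each variable in it.

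For $x\in[\lambda]^N$, the coalition $S_x$ consists of the equations (2) written on the copies $(v,x_v)$.

For $y\in[\lambda]^N$, give the copy $(v,a)$ the value $B_{a,y_v}$ if $v$ is internal, and the value $\mathbf 1[a=y_v]$ if $v$ is an output. The coalition $T_y$ consists of all models whose equations hold under these values.

The decisive coalitions are the $S_x$. The inconclusive coalitions are the $T_y$ and the singletons.

There are at most $N\lambda^4$ models. Write $z(x,y)\in\{0,1\}^N$ for the values that $y$ gives to the copies selected by $x$.

**Proposition 6 (Small Representation).** *For every $\varepsilon\in(q/p,1)$, the pigeonhole task has a representation by lines in dimension $1+N\lambda$ with error ratio at most $\varepsilon$.*

*Proof (Construction).* Take an orthonormal basis consisting of $w$ and vectors $\mathbf e_{v,a}$, and let $R\ge1$. In the left side of a model's equation, replace the constant $1$ by $w$, an output copy by $\mathbf e_{v,a}$, and an internal copy by $R\mathbf e_{v,a}$. The model's line is spanned by the resulting vector.

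The vectors of $S_x$ sum to $pw$ minus $q$ distinct basis vectors. By (1), $\tan\theta_{S_x}\le\sqrt q/p$.

For $T_y$, add to $w$ the vector $\mathbf e_{v,a}$ for each output copy with value $1$, and $\mathbf e_{v,a}/R$ for each internal copy with value $1$. The result is orthogonal to $V_{T_y}$. Exactly $q$ output copies have value $1$, so

$$\cot\theta_{T_y}\le\sqrt{q+N\lambda/R^2}.$$

Every equation contains an internal variable, so each singleton has cotangent at most $1/R$. The resulting bound on the error ratio tends to $q/p$ as $R\to\infty$. ∎

### 3.2 Decomposition via Designs

Fix a field, and consider functions on the set of matchings of $\Gamma$, including partial and empty matchings. Let $m_{ij}$ indicate that the edge $ij$ is used. The monomials $m_\mu=\prod_{ij\in\mu}m_{ij}$, indexed by matchings $\mu$, form a basis, because their evaluation matrix is triangular under inclusion. Degree refers to this basis.

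For each variable $v$, define a function $Z_v$ of degree one by

$$Z_{h_{ij}}=\sum_{j'\le j}m_{ij'},\qquad Z_{g_{ij}}=\sum_{i'\le i}m_{i'j}.$$

On every matching, $(Z_v)_v$ is a Boolean assignment that satisfies all the edge equations.

A *design of degree $t$* is a linear functional $\Lambda$ on these functions such that $\Lambda(1)=1$ and

$$\Lambda\big((1-Z_{h_i})f\big)=0\quad\text{for all }i\text{ and all }f\text{ of degree less than }t.$$

Given a design, define a multilinear polynomial and a matrix by

$$F(z)=\Lambda\Big(\prod_v(z_v+Z_v-1)\Big),\qquad A_{x,y}=F(z(x,y)).\tag{3}$$

The next lemma adapts the rank-lifting argument of Pitassi and Robere (2018) and de Rezende et al. (2020).

**Lemma 7.** *Let $\Lambda$ be a design of degree $t$, and assign to the models subspaces of a $D$-dimensional space. Let $a_x\in V_{S_x}$, let $b_y$ be a linear functional vanishing on $V_{T_y}$, and set $M_{x,y}=b_y(a_x)$. Then*

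$$\operatorname{rank}(A\circ M)\le pD\sum_{k>t}\binom Nk\lambda^{N-k}.$$

*Proof.* Write $a_x=\sum_ca_{x,c}$, where $c$ ranges over the equations (2) and $a_{x,c}$ lies in the subspace of the corresponding member of $S_x$. Then $M=\sum_cM_c$, where $(M_c)_{x,y}=b_y(a_{x,c})$. Each $M_c$ has rank at most $D$. It vanishes wherever $z(x,y)$ satisfies $c$, because that member of $S_x$ then belongs to $T_y$.

For Boolean $z$, the product in (3) vanishes at every matching with $Z\ne z$. Hence $F(z)=0$ whenever $z$ violates an edge equation. It follows that $A\circ M_c=0$ for every edge equation $c$.

Now let $c$ be the equation of pigeon $i$. On the support of $M_c$ we have $z_{h_i}=0$, and there $F$ agrees with

$$F_i(z)=\sum_{L\not\ni h_i}\Lambda\Big((Z_{h_i}-1)\prod_{v\in L}(Z_v-1)\Big)\prod_{v\notin L\cup\{h_i\}}z_v.$$

The terms with $|L|<t$ vanish. Every remaining monomial omits some number $k>t$ of the variables. Its matrix has at most $\lambda^{N-k}$ distinct rows. The matrix of $F_i$ therefore has rank at most $\sum_{k>t}\binom Nk\lambda^{N-k}$.

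Rank is submultiplicative under entrywise products, and summing over the $p$ pigeons completes the proof. ∎

For the complete graph we use the standard design over $\mathbb R$. For a set $L$ of holes, let $W_L=\prod_{j\in L}(Z_{g_j}-1)$.

**Lemma 8.** *For $\Gamma=K_{p,q}$, the functional $\Lambda(m_\mu)=1/(q)_{|\mu|}$ is a design of degree $q$. For all $\mu$, all $L$, and all integers $0\le r\le q$,*

$$0\le\Lambda(m_\mu W_L)\le\Lambda(W_L),\qquad \sum_{|L|\le q-r}\Lambda(W_L)=\binom{p-r}{q-r}.$$

*Proof.* Let $k=|\mu|$. If $\mu$ covers pigeon $i$, then $(1-Z_{h_i})m_\mu=0$. If it does not and $k<q$, then

$$\Lambda\big((1-Z_{h_i})m_\mu\big)=\frac1{(q)_k}-\frac{q-k}{(q)_{k+1}}=0.$$

So $\Lambda$ is a design of degree $q$.

Let $s=|L|$. If $\mu$ uses a hole of $L$, then $m_\mu W_L=0$. Otherwise $k+s\le q$, and $\mu$ extends to any $\ell$ specified holes of $L$ in $(p-k)_\ell$ ways. Thus

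$$\Lambda(m_\mu W_L)=\sum_{\ell=0}^s(-1)^{s-\ell}\binom s\ell\frac{(p-k)_\ell}{(q)_{k+\ell}}=\frac{(p-q+s-1)_s}{(q)_{k+s}}.$$

The last step is the Chu–Vandermonde identity $\sum_\ell(-1)^\ell\binom s\ell (a)_\ell/(b)_\ell=(b-a)_s/(b)_s$, with $a=p-k$ and $b=q-k$. This gives the two inequalities.

Taking $k=0$ shows that $\sum_{|L|=s}\Lambda(W_L)=\binom{p-q+s-1}{s}$. These numbers sum over $s\le q-r$ to $\binom{p-r}{q-r}$. ∎

### 3.3 Main Result

A representation with small error ratio gives a low-rank approximation to $A$ in trace norm. To exploit this, we choose $B$ so that almost all of the trace norm of $A$ lies in a part whose singular values we can estimate.

**Proposition 9 (Error Ratio Bound).** *Let $\Gamma=K_{p,q}$, so that $N=2pq$. Let $\lambda$ be a power of two, let $H$ be the Sylvester–Hadamard matrix of order $\lambda$, and take $B=(J+H)/2$. Then for every $D$ and every integer $0\le r\le q$,*

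$$\varepsilon^*(D)\ \ge\ \tau_r\left(1-\frac{2N^2}{\sqrt\lambda}-\frac{N^{q+2}D}{\lambda^{r+1}}\right),\qquad \tau_r=\frac{(q)_r}{(p)_r}.$$

*Proof.* We may assume that the right side is positive, and hence that $\lambda\ge2N$. Consider a representation in dimension $D$ with error ratio $\delta<1$. Define $A$ from the design of Lemma 8, and rescale it by $2^{N'}/\binom pq$.

*A low-rank approximation.* By (1), there are $u_x,v_y\perp w$ with

$$w+u_x\in V_{S_x},\qquad w-v_y\perp V_{T_y},\qquad \max_x\|u_x\|\cdot\max_y\|v_y\|\le\delta.$$

Set $M_{x,y}=\langle w+u_x,w-v_y\rangle=1-\langle u_x,v_y\rangle$. Lemma 7 gives

$$\rho:=\operatorname{rank}(A\circ M)\le2pDN^{q+1}\lambda^{N-q-1}\le DN^{q+2}\lambda^{N'-1}.\tag{4}$$

For unit vectors $f,f'$, the matrix $(ff'^{\top})\circ(J-M)$ factors as $XY^\top$, where $X$ has rows $f_xu_x$ and $Y$ has rows $f'_yv_y$. Its trace norm is at most $\|X\|_F\|Y\|_F\le\delta$. Summing over a singular value decomposition of $A$ gives

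$$\|A-A\circ M\|_*\le\delta\|A\|_*.\tag{5}$$

*The trace norm of $A$.* Expand (3). For an internal variable use $2(z_v+Z_v-1)=(2z_v-1)+(2Z_v-1)$, and for an output variable use $z_v+(Z_v-1)$. In its own tensor factor, an internal $2z_v-1$ has matrix $H$, an output $z_v$ has matrix $I$, and the constant $1$ has matrix $J$. Therefore

$$A=\sum_{U,L}c_{U,L}\,\big(H^{\otimes U^c}\otimes J^{\otimes U}\big)\otimes Q_L,\qquad Q_L=I^{\otimes L^c}\otimes J^{\otimes L}.$$

Here $U$ ranges over sets of internal variables, $L$ ranges over sets of holes, and

$$c_{U,L}=\binom pq^{-1}\Lambda\Big(W_L\prod_{v\in U}(2Z_v-1)\Big).$$

Each $Z_v$ is a sum of at most $p$ edge indicators. Hence $\prod_{v\in U}(2Z_v-1)$ is a combination of monomials $m_\mu$ whose coefficients have absolute sum at most $(2p+1)^{|U|}$. By Lemma 8,

$$c_{\emptyset,L}\ge0,\qquad |c_{U,L}|\le(2p+1)^{|U|}c_{\emptyset,L},\qquad \sum_{|L|\le q-r}c_{\emptyset,L}=\tau_r.$$

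In particular $\sum_Lc_{\emptyset,L}=\tau_0=1$. Since $\|H\|_*=\lambda^{3/2}$ and $\|I\|_*=\|J\|_*=\lambda$, we obtain

$$\|A\|_*\le\lambda^{3N'/2+q}\Big(1+\frac{2p+1}{\sqrt\lambda}\Big)^{N'}.\tag{6}$$

*The small singular values of $A$.* Let $P_0=I-J/\lambda$. Let $P$ be the orthogonal projection that acts as $P_0$ on every internal factor and as the identity on the output factors. Since $P_0J=0$,

$$PA=(P_0H)^{\otimes N'}\otimes C_0,\qquad\text{where } C_r=\sum_{|L|\le q-r}c_{\emptyset,L}Q_L.$$

The nonzero singular values of $P_0H$ are $\lambda-1$ copies of $\sqrt\lambda$. Each $Q_L$ is positive semidefinite, with trace $\lambda^q$ and operator norm $\lambda^{|L|}$. Thus

$$C_0\succeq C_r\succeq0,\qquad \operatorname{tr}C_r=\tau_r\lambda^q,\qquad \|C_r\|\le\tau_r\lambda^{q-r}.$$

Replacing $C_0$ by $C_r$ can only decrease each ordered singular value. So the singular values of $PA$ beyond the largest $\rho$ sum to at least

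$$\lambda^{N'/2+q}\,\tau_r\big((\lambda-1)^{N'}-\rho\lambda^{-r}\big).\tag{7}$$

*Comparison.* The trace-norm distance from a matrix to any matrix of rank at most $\rho$ is at least the sum of its singular values beyond the largest $\rho$ (Mirsky, 1960). Apply this to $PA$ and $P(A\circ M)$. Multiplication by $P$ does not increase the trace norm, so (4)–(7) give

$$\delta\Big(1+\frac{2p+1}{\sqrt\lambda}\Big)^{N'}\ge\tau_r\Big(1-\frac N\lambda-\frac{N^{q+2}D}{\lambda^{r+1}}\Big).$$

The proposition follows from $(1+a)^{-N'}\ge1-Na$ for $a\ge0$, together with $N(2p+1)/\sqrt\lambda+N/\lambda\le2N^2/\sqrt\lambda$. ∎

**Theorem 10 (Amplification Staircase).** *Fix $0<\delta<\varepsilon<1$, and let $r=\lceil\log\delta/\log\varepsilon\rceil$.*

1. *Every task with $\varepsilon^*(d)\le\varepsilon$ has $\varepsilon^*(d^r)\le\delta$.*
2. *There is $c=c(\varepsilon,\delta)>0$ with the following property. For every sufficiently large $d$, an explicit task on at most $d^4$ models has a representation by lines in $\mathbb R^d$ with error ratio at most $\varepsilon$, yet $\varepsilon^*(D)>\delta$ for all $D\le cd^r$.*

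*Proof.* *Upper bound.* Apply Proposition 4, noting that $\varepsilon^r\le\delta$.

*Lower bound.* Set $p=\lfloor q/\varepsilon\rfloor+1$, so that $q/p<\varepsilon$. As $q\to\infty$,

$$\tau_{r-1}\to\varepsilon^{r-1}>\delta.$$

Fix $q\ge r$ and $\xi>0$ with $(1-2\xi)\tau_{r-1}>\delta$. Let $\lambda$ be the largest power of two with $1+N\lambda\le d$. Then $\lambda\ge d/(2N)$.

Take the task of Proposition 9. It has at most $N\lambda^4\le d^4$ models, and Proposition 6 supplies the representation by lines. For large $d$ we have $2N^2/\sqrt\lambda\le\xi$. Proposition 9, applied with $r-1$, then gives $\varepsilon^*(D)>\delta$ whenever

$$D\le\xi N^{-q-2}(2N)^{-r}d^r.\qquad∎$$

**Remark 1.** Take $\varepsilon=1/8$, which corresponds to an advantage of about $0.6547$. In the worst case, reaching $0.66$ and reaching $0.90$ both take dimension $\Theta(d^2)$. Reaching $0.91$ takes $\Theta(d^3)$, and reaching $0.98$ takes $\Theta(d^4)$.

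### 3.4 Corollary

**Corollary 11 (Scaling Regimes).** *Fix $0<\Delta<\Delta'<1$. Among tasks with $\Delta^*(d)\ge\Delta$, the worst-case dimension $D$ needed for $\Delta^*(D)\ge\Delta'$ is $\Theta(d^r)$, where*

$$r=\left\lceil\frac{\log\Psi^{-1}(\Delta')}{\log\Psi^{-1}(\Delta)}\right\rceil.$$

*For fixed $\Delta'$, the exponent is $\Theta(1/\Delta)$ as $\Delta\to0$. For fixed $\Delta$, it is $\Theta\big(\log\frac1{1-\Delta'}\big)$ as $\Delta'\to1$.*

*Proof.* Combine Lemma 3 with Theorem 10. As $\varepsilon\to1$, we have $\Psi(\varepsilon)\sim\frac{2}{3\sqrt3}\ln(1/\varepsilon)$. As $\varepsilon\to0$, we have $1-\Psi(\varepsilon)\sim\frac32\varepsilon^{2/3}$. ∎

An advantage of order $\eta^2$, the size found in Young's quadratic regime, can thus always be raised to a constant. The worst-case price is dimension $d^{\Theta(1/\eta^2)}$.

## 4 Regimes of Vanishing Error

### 4.1 Small Error

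In Theorem 10 the target error is fixed, and the task depends on it. We next give a single task that is hard for a whole range of targets, down to exponentially small ones.

**Theorem 12 (Uniform Hardness).** *For all $\varepsilon,\nu\in(0,1)$ there is $c>0$ with the following property. For every sufficiently large $d$, an explicit task on at most $d^4$ models has a representation by lines in $\mathbb R^d$ with error ratio at most $\varepsilon$, and for every real $0<r\le d^c$,*

$$\varepsilon^*(D)\le\varepsilon^r\quad\Longrightarrow\quad D\ge d^{(1-\nu)r}.$$

*Proof.* Fix a positive integer $k$ with $1-2/k\ge\varepsilon^{\nu/4}$ and $9/k^2\le\nu/2$. Set

$$t=\lfloor d^{1/k^3}\rfloor,\qquad q=kt,\qquad p=\lfloor q/\varepsilon\rfloor+1.$$

Choose $\lambda$, the task, and its representation as in the proof of Theorem 10. Since $N=O(t^2)$ and $k\ge5$, for large $d$ we have

$$4N\le d^{3/k^3},\qquad \lambda\ge d^{1-3/k^3},\qquad 2N^2/\sqrt\lambda\le1/4.$$

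These bounds imply

$$\frac{\lambda^{t+1}}{4N^{q+2}}\ge d^{(1-9/k^2)t}\ge d^{(1-\nu/2)t}.$$

Also $\tau_t\ge((q-t)/p)^t$, and $(q-t)/p\to(1-1/k)\varepsilon$. For large $d$, Proposition 9 therefore gives

$$\varepsilon^*(D')\ge\tau_t/2>\varepsilon^{(1+\nu/4)t}\qquad\text{for all }D'\le d^{(1-\nu/2)t}.\tag{8}$$

Take $c=1/(2k^3)$. For large $d$, every $r\le d^c$ satisfies $r\le\nu t/4$, and so

$$\ell:=\lceil(1+\nu/4)t/r\rceil\le(1+\nu/2)t/r.$$

If $\varepsilon^*(D)\le\varepsilon^r$, then Proposition 4 gives $\varepsilon^*(D^\ell)\le\varepsilon^{(1+\nu/4)t}$. By (8), $D^\ell>d^{(1-\nu/2)t}$. Hence

$$D\ge d^{\,r(1-\nu/2)/(1+\nu/2)}\ge d^{(1-\nu)r}.\qquad∎$$

### 4.2 Zero Error

Call a representation *exact* if $w\in V_S$ for every decisive $S$ and $w\notin V_T$ for every inconclusive $T$. Over $\mathbb R$, this says that the decisive coalitions attain the perfect score and the inconclusive ones do not. The definition makes sense over any field.

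We use the following theorem of Mikša and Nordström (2015, Section 4). The functional pigeonhole formula on $\Gamma$ has clauses saying that each pigeon uses some edge and that no two used edges share an endpoint. Suppose that every pigeon has at most $b$ neighbours. Suppose also that for every set of $u\le s$ pigeons, at least $u$ holes have exactly one neighbour in the set. Then, over any field, every polynomial calculus refutation of the formula has degree greater than $s/(2b)$.

**Theorem 13 (Price of Exactness).** *For every $\varepsilon\in(0,1)$ and infinitely many $n$, some task on $n$ models has a representation by lines in $\mathbb R^{n+1}$ with error ratio at most $\varepsilon$, while every exact representation over every field has dimension $2^{\Omega(n)}$.*

*Proof (Construction).* Implied constants depend only on $\varepsilon$.

*The graph.* Fix an integer $C>1/\varepsilon$ and take $p=Cq$. Let each pigeon draw $12$ holes independently and uniformly.

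Expose the draws of a set of $u$ pigeons one at a time. Each repeats an earlier hole with conditional probability at most $12u/q$. If fewer than $5u$ draws are repeats, then at least $2u$ holes are drawn exactly once. The probability that some set of size $u$ has $5u$ or more repeats is at most

$$\binom{Cq}{u}2^{12u}(12u/q)^{5u}\le\big(2^{12}12^5eC(u/q)^4\big)^u.$$

For a small constant $\gamma>0$, this is at most $4^{-u}$ for all $u\le s:=\lfloor\gamma q\rfloor$. So some graph satisfies the hypothesis above with $b=12$. Delete its isolated holes, which only lowers the ratio of holes to pigeons.

*The design.* Let $t=\lfloor s/24\rfloor=\Omega(p)$, and assume $t\ge12$. If no design of degree $t$ existed over a given field, linear duality would give polynomials $f_i$ of degree less than $t$ with

$$1=\sum_i\Big(1-\sum_jm_{ij}\Big)f_i$$

on all matchings. After multilinearization, the difference of the two sides is a combination of monomials of degree at most $t$, each containing two edges with a common endpoint. Such a monomial is a multiple of a clause polynomial. Each $1-\sum_jm_{ij}$ is derivable from the clauses in degree at most $12$. We would thus obtain a refutation of degree at most $t$, contradicting the cited theorem.

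*The task.* Take the pigeonhole task on this graph with $B=I$ and $\lambda=\lceil4eN/t\rceil$. Since $N\le24p$, we have $\lambda=O(1)$ and $n=\Theta(p)$. Proposition 6 gives a representation by lines, which we restrict to the span of those lines and $w$.

*The lower bound.* Consider an exact representation of dimension $D$. In Lemma 7, take $a_x=w$ and choose $b_y$ with $b_y(w)=1$. Then $M=J$, so

$$\operatorname{rank}A\le pD\lambda^N\sum_{k>t}\Big(\frac{eN}{t\lambda}\Big)^k\le pD\lambda^N4^{-t}.$$

The top monomial of $F$ has coefficient $\Lambda(1)=1$, and its matrix is the identity. The matrix of every other monomial has a tensor factor $J$. Hence $A$ acts as the identity on $(\ker J)^{\otimes N}$, and

$$\operatorname{rank}A\ge(\lambda-1)^N\ge\lambda^Ne^{-2N/\lambda}\ge\lambda^N2^{-t}.$$

It follows that $D\ge2^t/p=2^{\Omega(n)}$. ∎

**Remark 2.** By the proof of Lemma 3, the lines can be chosen so that every decisive coalition scores above $0.99$ and every inconclusive coalition scores below $0.01$. The exponential cost arises entirely from demanding a perfect score.

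## 5 Connection to Approximate Span Programs

In Jeffery (2022), a monotone span program consists of a target vector and a linear map defined on an orthogonal sum

$$\mathcal H_1\oplus\cdots\oplus\mathcal H_n\oplus\mathcal H_{\rm true}\oplus\mathcal H_{\rm false}.$$

Its size is the dimension of the sum. Let $\operatorname{err}(S)$ be the least squared norm that a preimage of the target can have outside $\mathcal H_{\rm true}\oplus\bigoplus_{i\in S}\mathcal H_i$.

A task is a partial Boolean function. By her Definition 3.6 and the identity following it, a program *$\kappa$-approximates* the task when $\operatorname{err}(T)>0$ and $\operatorname{err}(S)\le\kappa\operatorname{err}(T)<\infty$ for all $S\in\mathcal S$ and $T\in\mathcal T$. Her error reduction turns size $s$ and error $\kappa$ into size $(s+2)^{2r}$ and error $\kappa^r$.

**Corollary 14 (No Efficient Error Reduction).** *For every $\kappa\in(0,1)$ there is $c>0$ with the following property. For infinitely many $s$, an explicit partial function has a $\kappa$-approximating monotone span program of size at most $s$, while for all $1\le r\le s^c$, every $\kappa^r$-approximating one has size at least $s^{r/5}$.*

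*Proof.* Give the image of a program the quotient norm, and let $V_i$ be the image of $\mathcal H_i\oplus\mathcal H_{\rm true}$. For nonempty $S$, $\operatorname{err}(S)$ is then the squared distance from the target to $V_S$. A $\kappa^r$-approximating program of size $D$ therefore yields a representation in dimension at most $D$ with $\beta>0$ and $\sin\alpha\le\kappa^{r/2}\sin\beta$. Its error ratio is at most $\kappa^{r/2}$.

Conversely, take $n$ lines in $\mathbb R^d$ with error ratio less than $\sqrt\kappa$, and stretch until $\sin\alpha<\sqrt\kappa\sin\beta$. Map $\mathcal H_{\rm false}=\mathbb R^d$ identically, and map $\mathcal H_i=\mathbb R$ onto $V_i$ with operator norm $\xi$. As $\xi\to0$, the quotient norm tends to the Euclidean norm. A small enough $\xi$ thus gives a $\kappa$-approximating program of size $n+d$.

Apply Theorem 12 with $\varepsilon=\kappa^{0.55}$ and $\nu=0.01$, and set $s=2d^4$. Since $\kappa^{r/2}=\varepsilon^{r/1.1}$, the size at error $\kappa^r$ is at least $d^{0.9r}\ge s^{r/5}$. One fifth of the constant in that theorem serves as $c$. ∎

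## 6 Discussion

In the subspace model, the debate advantage depends on representational capacity as well as on the division of knowledge. Tensor features can always enlarge it, and on some tasks no other encoding does appreciably better. Further rounds of the absorption dynamics in Young (2026) do not affect these bounds, since absorption leaves the pooled subspace unchanged.

Our proofs use the rank method of Razborov (1990), which Gál (2001) applied to span programs. Pitassi and Robere (2018) built the required matrices from Nullstellensatz designs, and de Rezende et al. (2020) extended their construction to the equality gadget. The lower-bound half of Theorem 13 is essentially their lifting argument applied to the formulas of Mikša and Nordström. The separation comes from pairing it with Proposition 6, where the equality gadget keeps the error ratio independent of $\lambda$.

The uniform matching design is familiar from pigeonhole lower bounds (for example, Dantchev et al., 2009), and its moments on the output variables are the knapsack moments of Grigoriev (2001). Inequality (5) is the standard bound for Schur multipliers. Jeffery (2022) adapted the rank method to approximate programs through entrywise approximate rank. Measuring the error in trace norm, with equality gadgets on the outputs and Hadamard gadgets elsewhere, is what locates the steps of the staircase exactly.

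The closest analogue we know is due to Göös et al. (2016), who showed that approximate nonnegative rank admits no efficient error reduction on partial matrices. We know of no earlier lower bound on the cost of error reduction for monotone span programs, and of no earlier superpolynomial separation between their approximate and exact sizes.

## Limitations

The lower bounds are worst-case statements about Young's linear model, and they make no claim about trained networks. They rely on one representation serving many coalitions. The decisive coalitions in Theorem 10 have constant size, but the inconclusive ones include large coalitions. We do not determine the cost of amplification when every coalition is a pair.

Our tasks leave some coalitions unclassified. Thresholding the score in Theorem 13 gives a total monotone function with the same exact lower bound, but without a constant advantage on all inputs. We do not know whether the separation holds for a total function at constant error. Our arguments also do not apply to non-monotone span programs.

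The constant in Theorem 10 deteriorates as the target approaches a step of the staircase. For targets that shrink with $d$, Theorem 12 matches the upper bound only up to a factor $1-\nu$ and rounding in the exponent.
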